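# Forgeable Ledgers: Prescribing Leading Digits in Well-Connected Financial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The AntiBenford framework of Chen and Tsourakakis flags groups of accounts whose payments do not look like independent samples from Benford's law. The amounts in a laundering scheme, however, are tied together by conservation of money. This suggests a question:

> When can the leading digits of all payments in a network be chosen at will, although the accounts must balance?

We treat amounts as positive reals and prescribe the first $r$ digits of each. In an acyclic network whose middle accounts forward all they receive, $9r$ outgoing payments per middle account always suffice, and $9r-1$ may not.

For general networks, call a ledger $K$-smurfed if each payment lies in a group of accounts whose internal cuts all carry at least $K$ times its amount. Once $K$ exceeds an absolute constant, all first digits can be prescribed while every balance is kept and every amount changes by a factor of at most 11. For $r$ digits and $n$ accounts, if amounts may shrink further, $K=O(r\log n)$ suffices and $K=\Omega(r)$ is necessary in the worst case. For networks with equally many payments in each direction between any two accounts, the edge-connectivity threshold is $\Theta(r)$, independently of $n$. These upper bounds use the recent strong thin tree theorem.

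Under each of our sufficient conditions, a forger can reproduce the null hypothesis of Benford testing exactly. In contrast, there are strongly connected networks of arbitrarily high edge-connectivity on which conservation rules that hypothesis out.

## 1 Introduction

Benford's law gives first digit $d$ the probability $p_d=\log_{10}(1+1/d)$, and auditors treat departures from it as a warning. Chen and Tsourakakis [6] brought this practice to transaction networks. Their null hypothesis $H_0$ is that the payments have independent Benford first digits. They search for dense sets $S$ with a large score $\psi(S)=\chi^2(S)/|S|$.

In one Ethereum subgraph that they report, every middle account sends out exactly what it receives. This *zero out* property is a known mark of money laundering, and it is in tension with $H_0$. An account that forwards a single payment repeats its digits. In general, every account imposes a linear equation on the amounts. So it matters whether conservation forces a launderer to leave a trace in the digits.

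Since $H_0$ gives every assignment of digits positive probability, a launderer can imitate it exactly if and only if every assignment is compatible with the equations. This leads to the following problem, which we have not seen studied.

> **Problem 1. (Informal) Digit forgery.** Given a directed network, balance constraints at its nodes, and a string of $r$ digits on every arc, find positive amounts that meet the constraints and start with the given strings. On which networks is this always possible?

Starting from any ledger, one can push money around undirected cycles until all payments outside a forest have the desired digits. The difficulty is that last forest, which in a sparse network can hold a constant fraction of the payments.

Our contributions are as follows.

- **An exact threshold for acyclic schemes.** If each middle account makes at least $9r$ payments, all $r$-digit patterns are compatible with zeroing out (Theorem 4). The number $9r$ is optimal for every $r$.

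- **Rewriting ledgers with cycles.** For an absolute constant $C$, every $C\cdot100^r$-smurfed ledger can be given any $r$-digit pattern, with the same balances and each amount within a factor 11 of its old value (Theorem 5). The condition depends neither on the number of accounts nor on the range of the amounts. If amounts may shrink by $10^{-r-2}$ and grow by 16, being $Cr\log n$-smurfed is enough. For two-way networks, edge-connectivity $O(r)$ suffices (Theorem 6).

- **Obstructions.** Linear growth in $r$ is necessary, and exponential growth is necessary for the factor 11. High edge-connectivity with strong connectivity does not suffice even for one digit (Section 4).

Section 2 reviews related work and tools, Section 3 proves the positive results, Section 4 gives the obstructions, and Section 5 concludes.

## 2 Related Work

**Evading Benford tests.** Kazemitabar [11] generates fake data that pass standard Benford tests while meeting constraints such as a given range and mean. Barabesi et al. [4] design tests against fraudsters who make the first digit conform. Both study a single list of numbers. We have one equation per account, and we prescribe the digits of each individual payment.

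**Flows with restricted values.** Highly edge-connected graphs are known to admit flows with restricted values. Examples are group connectivity [9] and Thomassen's theorem on flows with nearly equal values [17]. In these results the values lie in a finite group, or the edge directions may be chosen. Here the directions are fixed, and each arc has its own set of allowed positive reals. The contraction argument of Theorem 6 is standard in this area.

**Thin trees and rounding.** Goddyn [7] proposed thin trees as a route to flow theorems, and Asadpour et al. [3] combined them with circulations. Building on Anari and Oveis Gharan [2], a 2026 preprint of OpenAI [15] proves the strong thin tree conjecture. We also borrow three techniques:

- grouping similar sizes before rounding, as for unsplittable flows [12];
- the decomposition by edge strength and the sampling argument of Benczúr and Karger [5];
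- repeated spectral halving, as in Harvey and Olver [8].

**Theoretical Preliminaries.** A *network* $G=(V,A)$ is a finite directed multigraph without loops, with $n=|V|$. Edge-connectivity and effective resistance refer to the underlying undirected multigraph with unit edges.

For $x\in\mathbb R^A$ and $S\subseteq V$, let $\partial x(S)$ be the total of $x$ on arcs entering $S$ minus its total on arcs leaving $S$. A *ledger* is a vector $w\in\mathbb R_{>0}^A$. Its *balances* are $\partial w$, and it is a *circulation* if $\partial w=0$. For $B\subseteq A$, let $\delta_B(S)$ be the set of arcs of $B$ with exactly one end in $S$, and put
$$\operatorname{cut}_B(S)=\sum_{e\in\delta_B(S)}w_e .$$

We use four classical facts.

- **(F1)** If $c\ge0$ and $b\in\mathbb R^V$ satisfy $|b(S)|\le\sum_{e\in\delta_B(S)}c_e$ for all $S\subseteq V$, then $b=\partial z$ for some $z\in\mathbb R^B$ with $|z_e|\le c_e$ (Gale; see [16]).
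- **(F2)** If $\partial x=0$, each coordinate of $x$ can be rounded to its floor or ceiling so that $\partial x=0$ still holds [16].
- **(F3)** For integers $i\ge1$, a connected weighted graph on at most $n$ nodes has at most $n^{2i}$ cuts of weight at most $i$ times the minimum [10].
- **(F4)** A sum of independent $[0,1]$-valued variables with mean $\mu$ lies outside $[\mu/2,3\mu/2]$ with probability at most $2e^{-\mu/12}$ (Chernoff).

**Theorem 1 (Thin trees [15]).** *There is an absolute constant $C_0$ such that every graph with positive edge weights $c$ and minimum cut at least $\lambda>0$ has a spanning tree $T$ with*
$$|\delta_T(S)|\le\frac{C_0}{\lambda}\sum_{e\in\delta(S)}c_e\qquad\text{for all }S.$$

This is stated in [15] for unweighted multigraphs. For the weighted form, replace $e$ by $\lceil Mc_e\rceil$ parallel edges and let $M\to\infty$. Some tree is chosen infinitely often.

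The next result is a form of the Marcus–Spielman–Srivastava theorem [14].

**Theorem 2 ([13, Corollary 1.8]).** *If $\sum_i u_iu_i^{\mathsf T}\preceq I$ and $\|u_i\|^2\le\epsilon$ for all $i$, then some index set $J$ satisfies*
$$\Big\|\sum_{i\in J}u_iu_i^{\mathsf T}-\frac12\sum_i u_iu_i^{\mathsf T}\Big\|\le2\sqrt\epsilon .$$

**Theorem 3 (from [1, Theorem 3]).** *There is an absolute constant $C_2$ such that every multigraph with $n$ nodes and $m\ge1$ edges has an induced subgraph on at least two nodes in which all effective resistances are at most $C_2n/m$.*

## 3 Forgeable Ledgers

Fix an integer $r\ge1$. A *block* is an integer $N$ with $10^{r-1}\le N<10^r$. A number *starts with* $N$ if it lies in $[10^jN,10^j(N+1))$ for some $j\in\mathbb Z$. It does so *strictly* if it lies in the interior.

An *$r$-pattern* assigns a block $N_e$ to each arc. A ledger *matches* the pattern if each amount starts with its block. All our constructions match strictly.

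The *centers* of a block $N$ are the numbers $10^j(N+\frac12)$. Since $N+\frac12<10^r$, every center $y$ satisfies
$$|y'-y|\le\tfrac12\,10^{-r}y\quad\Longrightarrow\quad y'\text{ starts strictly with }N.\tag{1}$$

**Acyclic schemes.** A *middle node* is one that has both incoming and outgoing arcs.

**Theorem 4.** *Let $G$ be an acyclic network in which every middle node has at least $9r$ outgoing arcs. Then every $r$-pattern is matched by a ledger in which all middle nodes have balance zero.*

The proof rests on the fact that any nine numbers, each rescaled by a power of ten, can cover nine tenths of any target.

**Lemma 1.** *Let $0\le k\le9$ and $x,u_1,\dots,u_k>0$. There are integers $j_i$ with*
$$\frac{kx}{10}\le\sum_{i=1}^k10^{j_i}u_i<x .$$

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Rescale each $u_i$ by a power of ten into $[x/10,x)$, and sort so that $u_1\ge\dots\ge u_k$. If their sum is below $x$, we are done.

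Otherwise let $m$ be largest with $u_1+\dots+u_m<x$, so $1\le m<k$. The remainder $\rho=x-u_1-\dots-u_m$ lies in $(0,u_{m+1}]$. Hence $x\ge(m+1)\rho$. Apply the induction hypothesis to $\rho$ and the other $k-m$ numbers. The final remainder is positive and at most
$$\rho\,\frac{10-k+m}{10}\le x\,\frac{10-k+m}{10(m+1)}\le x\,\frac{10-k}{10},$$
where the last step uses $10-k\ge1$. ∎

*Proof of Theorem 4.* We make every amount a positive rational multiple of $\sqrt2$. Give the arcs leaving sources any such amounts that match strictly. Then process the middle nodes in topological order.

Suppose a node receives $x$, and its outgoing arcs have blocks $N_1,\dots,N_k$. Divide these blocks into groups of at most nine, with at least $r$ full groups. Apply Lemma 1 to each group in turn, with the current remainder as target. Each full group divides the remainder by at least ten. We obtain numbers $s_i=10^{j_i}N_i$ whose sum $s$ lies in $[(1-10^{-r})x,x)$. As $s$ is rational and $x$ is not,
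$$1<\frac xs<1+\frac1{10^r-1}\le1+\frac1{N_i}.$$
So the amounts $s_ix/s$ start strictly with the blocks $N_i$. They sum to $x$ and are rational multiples of $x$. ∎

The irrational amounts are only a device. The solution space of the balance equations has an integer basis, so solutions with terminating decimals are dense in it. A small perturbation, followed by multiplication by a power of ten, gives integer amounts.

**Networks with cycles.** On a directed cycle, a node's choice changes its own income, so the argument above fails. We start instead from an existing ledger and round many payments at once.

**Definition 1 (Smurfed ledger).** Let $w$ be a ledger and $B\subseteq A$. A set $U\subseteq V$ is *$\lambda$-strong in $B$* if, for every partition of $U$ into two nonempty sets, the arcs of $B$ between them have total amount at least $\lambda$, counting both directions. The set $B$ is *$K$-smurfed* if every $e\in B$ has both ends in a set that is $Kw_e$-strong in $B$. The ledger is $K$-smurfed if $A$ is.

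In the terms of [5], every arc has strength at least $K$ times its weight. For example, a ledger on a $k$-edge-connected network with amounts within a factor $\beta$ of each other is $k/\beta$-smurfed.

Our main result is the following.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $w$ be a ledger on $n\ge2$ nodes that satisfies one of these conditions:*

*(a) $w$ is $C\cdot100^r$-smurfed;*

*(b) $w$ is $Cr\ln n$-smurfed;*

*(c) all amounts are within a factor 10 of each other, and the ends of every arc are at effective resistance at most $1/(Cr)$.*

*Then every $r$-pattern is matched strictly by a ledger $w'$ with $\partial w'=\partial w$. In case (a) one can take $w/11\le w'\le11w$. In cases (b) and (c) one can take $10^{-r-2}w\le w'\le16w$.*

We first separate the scales of a smurfed set, following [5]. An arc has *scale* $s\in\mathbb Z$ if $2^{s-1}<w_e\le2^s$.

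**Lemma 2.** *Let $B$ be $K$-smurfed. For $s\in\mathbb Z$ there are nested partitions $\mathcal P_s$ of $V$, and weights $c^s\ge0$ on $B$ that are positive exactly on the arcs inside parts of $\mathcal P_s$, such that:*

1. *every arc of scale $s$ is inside a part of $\mathcal P_s$;*
2. *every cut of a part of $\mathcal P_s$ has $c^s$-weight at least $K2^{s-1}$;*
3. *$c^s_e\le\min(w_e,2^s)$ and $\sum_sc^s_e=2w_e$;*
4. *if $U\in\mathcal P_s\cap\mathcal P_{s'}$, then $c^s$ and $c^{s'}$ are proportional inside $U$.*

*Proof.* Put $\lambda_s=K2^{s-1}$. Singletons are $\lambda_s$-strong. So is the union of two intersecting $\lambda_s$-strong sets, because any bipartition of the union splits one of them. The maximal $\lambda_s$-strong sets therefore form a partition $\mathcal P_s$, and $\mathcal P_{s+1}$ refines $\mathcal P_s$. Property 1 follows from Definition 1.

Let the *level* $\sigma(e)$ be the largest $s$ for which $e$ is inside a part of $\mathcal P_s$. Set $c^s_e=2^{s-\sigma(e)}w_e$ for $s\le\sigma(e)$, and $c^s_e=0$ otherwise. Property 1 gives $w_e\le2^{\sigma(e)}$, and properties 3 and 4 follow.

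Consider a cut of $U\in\mathcal P_s$. Choose an arc in it of largest level $\sigma$, and let $U'\subseteq U$ be the part of $\mathcal P_\sigma$ containing that arc. The cut splits $U'$, so its arcs inside $U'$ have total amount at least $\lambda_\sigma$. All of them have level exactly $\sigma$. Their $c^s$-weight is thus at least $2^{s-\sigma}\lambda_\sigma=\lambda_s$. ∎

**Lemma 3 (Rounding).** *Put $C_1=8C_0+2$. Let $B$ be $K$-smurfed with $K\ge1$. Suppose that $\ell_e\le x_e\le h_e$ and $0<h_e-\ell_e\le\gamma w_e$ for all $e\in B$. Then there is a choice $y_e\in\{\ell_e,h_e\}$ with*
$$|\partial(y-x)(S)|\le\frac{C_1\gamma}{\sqrt K}\operatorname{cut}_B(S)\qquad\text{for all }S\subseteq V.$$

*Proof.* By rescaling $x,\ell,h$, assume $\gamma=1$. Apply Theorem 1 with weights $c^s$ to each non-singleton part of $\mathcal P_s$, and let $F_s$ be the union of the trees. By properties 2 and 3,
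$$\sum_s2^s|\delta_{F_s}(S)|\le\frac{2C_0}{K}\sum_s\sum_{e\in\delta_B(S)}c^s_e=\frac{4C_0}{K}\operatorname{cut}_B(S).\tag{2}$$

Write $g_e=h_e-\ell_e$ and $x_e=\ell_e+g_et_e$, with $t_e\in[0,1]$. Put $q=\lceil\sqrt K\rceil$. For an arc of scale $s$, round $g_e$ down to a multiple $\bar g_e$ of $2^s/q$. Group the arcs by the pair $(s,\bar g_e)$. Each scale has at most $q$ groups with $\bar g_e\ne0$.

Fix a group $Q$ of scale $s$, and add a separate copy of $F_s$ to it. By property 1, the flow $t_e$ on each $e\in Q$ can be returned along a path of this copy. This extends $t|_Q$ to a signed vector with zero balances. Round that vector by (F2). We get values $z_e\in\{0,1\}$ on $Q$, and each forest coordinate moves by at most one. Hence
$$\big|\partial\big((z-t)|_Q\big)(S)\big|\le|\delta_{F_s}(S)| .$$

Do this for every group, and set $y_e=\ell_e+g_ez_e$. Then
$$y_e-x_e=\bar g_e(z_e-t_e)+(g_e-\bar g_e)(z_e-t_e).$$
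In the first term, $\bar g_e\le2^s$ is constant on each group. The second term has absolute value at most $2^s/q\le2w_e/q$. So (2) gives
$$|\partial(y-x)(S)|\le\Big(\frac{4C_0q}{K}+\frac2q\Big)\operatorname{cut}_B(S)\le\frac{C_1}{\sqrt K}\operatorname{cut}_B(S).\qquad∎$$

We always apply Lemma 3 with $\ell_e$ and $h_e=10\ell_e$ the consecutive centers of $N_e$ that satisfy $\ell_e\le x_e<h_e$. Then
$$h_e-\ell_e\le9x_e\qquad\text{and}\qquad x_e/10<y_e\le10x_e.\tag{3}$$

*Proof of Theorem 5(a).* Put $K=C\cdot100^r$. Round $x=w$ to centers $y$ by Lemma 3, with $\gamma=9$. By (F1) there is $z$ with $\partial z=\partial(w-y)$ and
$$|z_e|\le\frac{9C_1}{\sqrt K}\,w_e\le\frac{90C_1}{\sqrt K}\,y_e .$$
For $C\ge(180C_1)^2$ this is at most $\frac12 10^{-r}y_e$. So $w'=y+z$ has the right balances and matches strictly by (1). By (3), $0.095\,w\le w'\le10.5\,w$. ∎

**Algorithm.** One rounding step costs exponentially in $r$. To obtain a linear cost we use $r+1$ steps of constant accuracy. Each step passes its error to a fresh set of payments, which have been scaled down by a further factor of ten.

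Put $\eta=1/3200$ and $K_0=(14C_1/\eta)^2$. A *chain* is a partition $A=A_0\cup\dots\cup A_r$ into $K_0$-smurfed sets such that, for all $S$ and all $0\le j<r$,
$$\operatorname{cut}_{A\setminus A_0}(S)\le\tfrac12\operatorname{cut}_{A_0}(S),\qquad \operatorname{cut}_{A_j}(S)\le160\operatorname{cut}_{A_{j+1}}(S).\tag{4}$$
Cuts and smurfing always refer to the original ledger $w$. To *repair on $B$* means to restore $\partial x=\partial w$ by (F1), using capacities proportional to $w$ on $B$.

> **Algorithm 1: Rewriting a ledger**
>
> **Input:** a ledger $w$, an $r$-pattern, and a chain $A_0,\dots,A_r$.
>
> 1. Set $x_e=10^{-j}w_e$ for $e\in A_j$. Repair on $A_0$.
> 2. For $j=0,\dots,r-1$: round $x$ on $A_j$ to centers by Lemma 3, then repair on $A_{j+1}$.
> 3. Round $x$ on $A_r$ to centers by Lemma 3, then repair on $A_0$.
> 4. Return $w'=x$.

**Proposition 1.** *Algorithm 1 can be carried out so that $w'$ matches strictly, $\partial w'=\partial w$, and $10^{-r-2}w\le w'\le16w$.*

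*Proof.* We claim that just before $A_j$ is rounded,
$$\tfrac12\,10^{-j}w_e\le x_e\le\tfrac32\,10^{-j}w_e\qquad(e\in A_j).\tag{5}$$
The scaling in step 1 changes the balance of $S$ by at most $\operatorname{cut}_{A\setminus A_0}(S)$. By (4), the repair moves each amount in $A_0$ by at most $w_e/2$. This proves (5) for $j=0$.

Assume (5) for $j$. By (3), Lemma 3 applies with $\gamma=14\cdot10^{-j}$. So rounding changes the balance of $S$ by at most $\eta10^{-j}\operatorname{cut}_{A_j}(S)$. If $j<r$, then by (4) this is at most $\frac12 10^{-j-1}\operatorname{cut}_{A_{j+1}}(S)$. The repair on $A_{j+1}$ therefore gives (5) for $j+1$.

After the last rounding every amount is a center. By (3) and (5), the amounts on $A_j$ lie between $10^{-j}w_e/20$ and $15\cdot10^{-j}w_e$. The last error is at most $\eta10^{-r}\operatorname{cut}_{A_0}(S)$. Its repair moves each amount in $A_0$ by at most
$$\eta10^{-r}w_e\le20\eta10^{-r}x_e<\tfrac12\,10^{-r}x_e .$$
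By (1) the match is strict, and the bounds on $w'$ follow. ∎

*Proof of Theorem 5(b) and (c).* It remains to find a chain. Let $t$ be the power of two with $20r\le t<40r$. Call $B\subseteq A$ a *share* if

- **(S1)** $\frac1{2t}\operatorname{cut}_A(S)\le\operatorname{cut}_B(S)\le\frac2t\operatorname{cut}_A(S)$ for all $S$;
- **(S2)** every $e\in A$ has both ends in a set that is $K_0w_e$-strong in $B$.

Any $2r+1$ disjoint shares give a chain, as follows. For $1\le j\le r$, let $A_j$ be a union of $\lceil r/2^j\rceil$ shares, using each share at most once. This takes at most $2r$ shares. Let $A_0$ consist of all other arcs. Every $A_j$ contains a share, so it is $K_0$-smurfed by (S2). By (S1),
$$\operatorname{cut}_{A\setminus A_0}\le\tfrac15\operatorname{cut}_A,\qquad \operatorname{cut}_{A_1}\ge\tfrac1{160}\operatorname{cut}_A,\qquad \operatorname{cut}_{A_j}\le8\operatorname{cut}_{A_{j+1}}\quad(1\le j<r).$$
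These imply (4). We now find the shares.

*Case (b).* Put $K=Cr\ln n$, with $C$ so large that $K\ge192t\ln n$ and $K\ge4tK_0$. Apply Lemma 2 to $A$. Color the arcs independently and uniformly with $t$ colors. Call a color class *good* if, for every $s$, it receives between $\frac1{2t}$ and $\frac3{2t}$ of the $c^s$-weight of every cut of every part of $\mathcal P_s$.

The partitions are nested, so there are fewer than $n$ distinct non-singleton parts. By property 4, it suffices to check one value of $s$ for each. Fix a part and an integer $i\ge1$. By property 2 and (F3), at most $n^{4i}$ of its cuts have weight in $[iK2^{s-1},(i+1)K2^{s-1})$. Since $c^s_e\le2^s$, (F4) shows that a given class fails on such a cut with probability at most $2e^{-iK/(24t)}\le2n^{-8i}$.

So a class fails to be good with probability at most $2n\sum_{i\ge1}n^{-4i}<\frac12$. Hence some coloring has at least $t/2\ge2r+1$ good classes.

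Let $B$ be good. Summing over all scales and parts, and using $\sum_sc^s_e=2w_e$, gives (S1). An arc $e$ of scale $s$ lies inside a part of $\mathcal P_s$. Since $w\ge c^s$, the arcs of $B$ in any cut of that part have total amount at least $K2^{s-1}/(2t)\ge K_0w_e$. This is (S2).

*Case (c).* Let $b_e$ be the incidence vector of $e$, and put $L_B=\sum_{e\in B}w_eb_eb_e^{\mathsf T}$. The hypothesis gives
$$w_eb_e^{\mathsf T}L_A^+b_e\le\epsilon:=\frac{10}{Cr}.$$
We halve $A$ repeatedly for $\log_2t$ rounds. We maintain that after $i$ rounds every part $B$ satisfies
$$\tfrac12\,2^{-i}L_A\preceq L_B\preceq2\cdot2^{-i}L_A.\tag{6}$$

Given (6), the vectors $\sqrt{w_e}\,(L_B^+)^{1/2}b_e$, for $e\in B$, have squared norm at most $2^{i+1}\epsilon$. Theorem 2 splits $B$ into two sets whose Laplacians lie between $\frac12(1-a_i)L_B$ and $\frac12(1+a_i)L_B$, where $a_i=4\sqrt{2^{i+1}\epsilon}$. For large $C$,
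$$\sum_{i<\log_2t}a_i\le14\sqrt{t\epsilon}\le\tfrac12 .$$
Thus all partial products of the $1-a_i$ are at least $\frac12$, and those of the $1+a_i$ are at most 2. This maintains (6).

Evaluating (6) on indicator vectors gives (S1) for the $t$ final parts. Next, a cut with $k$ arcs forces effective resistance at least $1/k$ between its sides. So every cut of a connected component of $G$ has at least $Cr$ arcs. By (S1), each component is $\lambda$-strong in each final part, with
$$\lambda=\frac{Cr\min_fw_f}{2t}\ge\frac{C}{800}\max_fw_f .$$
For $C\ge800K_0$ this gives (S2). ∎

**Conditions on the network alone.** A network is *Eulerian* if every node has equal in-degree and out-degree. It is *two-way* if, for all $u$ and $v$, it has as many arcs from $u$ to $v$ as from $v$ to $u$.

**Theorem 6.** *There is an absolute constant $C'$ with the following property. Suppose that $G$ has a spanning $k$-edge-connected subnetwork $H$, where either*

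*(a) $H$ is Eulerian and $k\ge C'\min(100^r,\,r\ln n)$, or*

*(b) $H$ is two-way and $k\ge C'r$.*

*Then for every $b\in\mathbb R^V$ with sum zero, every $r$-pattern is matched by a ledger with balances $b$.*

*Proof.* Suppose that a circulation $f$ matches strictly on a connected subnetwork with node set $U$. Any vector supported on $U$ with sum zero equals $\partial z$ for some signed $z$ on that subnetwork. For large $j$, the vector $10^jf+z$ is positive and still matches strictly. So the subnetwork can absorb any imbalance on $U$ of sum zero.

It therefore suffices to find a strictly matching circulation on $H$. The other arcs can then take any matching amounts.

In case (a), the all-ones ledger on $H$ is a $k$-smurfed circulation, and Theorem 5(a) or (b) applies.

In case (b) we use induction on the number of nodes, a single node being trivial. The network $H$ has at least $kn/2$ arcs. By Theorem 3, there is a set $U$ with $|U|\ge2$ such that all resistances in $H[U]$ are at most $2C_2/k$. This is at most $1/(Cr)$ when $C'\ge2C_2C$. Since $H[U]$ is two-way, its all-ones ledger is a circulation. Theorem 5(c) gives a strictly matching circulation on $H[U]$.

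Contract $U$ and delete the arcs inside it. The result is two-way, and is $k$-edge-connected or a single node. By induction it has a strictly matching circulation. Back in $H$, these amounts leave an imbalance supported on $U$ with sum zero, which $H[U]$ absorbs. ∎

None of our hypotheses involves the pattern. A forger can therefore draw the blocks independently from Benford's law, which gives $N$ probability $\log_{10}(1+1/N)$, and match them afterwards.

**Corollary 1.** *Under the hypotheses of Theorem 4, 5 or 6, there is a random ledger with the balances required there whose $r$-digit blocks are independent and exactly Benford. Any test that reads only the network and these blocks rejects it with the same probability as under the null hypothesis.*

For $r=1$ this covers the score $\psi$, the node scores, and the detection algorithm of [6]. It does not cover tests that read the magnitudes of the amounts, which may vary widely in Theorems 4 and 6.

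## 4 Examples

We report no experiments. Instead, we measure the hypotheses of Section 3 against explicit networks. Put $\theta=1-10^{-r}$.

We use one observation twice. If $k$ amounts start with the block $10^r-1$, their total lies in $[\theta s,s)$, where $s$ is a sum of $k$ integer powers of ten. Carrying only lowers digit sums, so the terminating decimal expansion of $s$ has digit sum at most $k$.

### 4.1 The dependence on the number of digits

**Proposition 2.**

*(i) Theorem 4 fails with $9r-1$ in place of $9r$. Moreover, there is a $(9r-1)$-smurfed ledger with equal amounts and resistances $1/(9r-1)$ whose balances are incompatible with some $r$-pattern.*

*(ii) For $r\ge2$, the conclusion of Theorem 5(a) fails for some $\lfloor10^{r-1}/4\rfloor$-smurfed ledger.*

*(iii) For all large $r$, some $(r-1)$-edge-connected two-way network has an $r$-pattern that no circulation matches.*

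*Proof.* (i) Let a middle node receive one payment with block $10^r-2$, and make $9r-1$ payments with block $10^r-1$. After scaling by a power of ten, its income $x$ lies in $[10^r-2,10^r-1)$. From $\theta s\le x<s$ we get
$$10^r-2<s<10^r .$$
Every terminating decimal in this range has digit sum at least $9r$, a contradiction. For the second claim, take $9r-1$ equal parallel payments with total $10^r-2$, and prescribe the block $10^r-1$ on all of them.

(ii) Take $k=\lfloor10^{r-1}/4\rfloor$ equal parallel payments with total $2k+\frac12$, and prescribe the block $10^{r-1}$. A matching amount within a factor 11 of the old one lies in $10^j[1,1+10^{1-r})$ with $j\in\{0,1\}$. If the total is unchanged, it equals $q+\xi$ with an integer $q\le2k$ and $0\le\xi<2k\cdot10^{1-r}\le\frac12$. This is impossible.

(iii) Take two nodes with $k=\lfloor r/2\rfloor$ arcs in each direction. Prescribe the block $10^r-1$ forwards and a block $M$ backwards. In a circulation, the common total lies in both $[\theta s,s)$ and $[Ms',(M+1)s')$, where $s$ and $s'$ are sums of $k$ powers of ten. Hence
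$$M<s/s'<(M+1)/\theta .$$

Let $\alpha$ and $\alpha'$ be the blocks that $s$ and $s'$ start with. Then $M=(1+O(10^{-r}))\,10^j\alpha/\alpha'$ for some integer $j$. Since $10^{r-1}\le M<10^r$, each pair $(\alpha,\alpha')$ allows only $O(1)$ values of $M$.

Both blocks have digit sum at most $k$, so there are at most $\binom{r+k}{k}^2\le8^r$ pairs. There are $9\cdot10^{r-1}$ choices of $M$, and for large $r$ one of them is not allowed. ∎

### 4.2 A network on which conservation contradicts the null hypothesis

Every strongly connected network carries a circulation. One might therefore expect "Eulerian" in Theorem 6 to be replaceable by "strongly connected". This is false, even for one digit.

**Proposition 3.** *For all integers $k\ge1$ and $h\ge2$, there is a strongly connected, $k$-edge-connected network on $4h$ nodes with a 1-pattern that no circulation matches. A 1-pattern drawn from $H_0$ is matched by some circulation with probability at most $2(39/40)^{\lfloor h/2\rfloor}$.*

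*Proof.* Put $L=2h$. Take a directed path $v_1\to\dots\to v_{2L}$. Add $k$ parallel arcs from $v_{L+i}$ to $v_i$ for $1\le i\le L$, and from $v_{L+i}$ to $v_{i+1}$ for $1\le i<L$. These bundles form an undirected spanning path, so the network is $k$-edge-connected. The return route $v_{2L}\to v_L\to v_{L+1}\to v_1$ makes it strongly connected.

In a circulation, let $x_i$ be the amount on the path arc $v_i\to v_{i+1}$. Each of the first $L$ nodes has one outgoing arc, and each of the last $L$ has one incoming arc. Thus
$$x_1\le\dots\le x_L\ge x_{L+1}\ge\dots\ge x_{2L-1}.$$
The nodes $v_{L+1},\dots,v_{L+h}$ send a total of $x_L-x_{L+h}$ into $\{v_1,\dots,v_{h+1}\}$. Only one arc leaves that set, so
$$x_{h+1}+x_{L+h}\ge x_L.\tag{7}$$

Call two consecutive path arcs a *jump* if their first digits are 1 and 4, in that order. The ratio of the second amount to the first then lies in $10^j(2,5)$ for some $j$. So the larger amount is more than twice the smaller.

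A jump among $x_{h+1},\dots,x_L$ gives $x_{h+1}<x_L/2$. A jump among $x_L,\dots,x_{L+h}$ gives $x_{L+h}<x_L/2$. By (7), no circulation matches a pattern with a jump in both stretches, and such patterns exist for $h\ge2$.

Each stretch contains $\lfloor h/2\rfloor$ disjoint consecutive pairs. Under $H_0$, these are jumps independently with probability $p_1p_4>1/40$. A union bound over the two stretches finishes the proof. ∎

For large $h$, a first-digit test on this network rejects every circulation while having a tiny false alarm probability under $H_0$.

## 5 Conclusion

We asked whether conservation of money forces a trace in the leading digits. On some highly connected networks it does. In acyclic schemes with at least nine outgoing payments per middle account, and in sufficiently smurfed ledgers, the first digits can follow the null hypothesis exactly. For acyclic and two-way networks, each further digit that an auditor reads costs the forger only a constant amount of out-degree or connectivity.

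Three questions are not settled here:

- Can the factor $\ln n$ in Theorem 5(b) be removed?
- Where between $10^r$ and $100^r$ does the threshold in Theorem 5(a) lie?
- Is there a constant $k$ such that every network with $k$ arc-disjoint directed paths between each ordered pair of nodes has a circulation matching each first-digit pattern? The networks of Proposition 3 have directed connectivity one, so they do not decide this.

## References

[1] V. L. Alev, N. Anari, L. C. Lau, and S. Oveis Gharan. Graph clustering using effective resistance. ITCS, 2018. arXiv:1711.06530.

[2] N. Anari and S. Oveis Gharan. Effective-resistance-reducing flows, spectrally thin trees, and asymmetric TSP. FOCS, 2015.

[3] A. Asadpour, M. X. Goemans, A. Mądry, S. Oveis Gharan, and A. Saberi. An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. *Operations Research* 65, 2017.

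[4] L. Barabesi et al. Robust inference under Benford's law. arXiv:2507.08650, 2025.

[5] A. A. Benczúr and D. R. Karger. Randomized approximation schemes for cuts and flows in capacitated graphs. *SIAM J. Comput.* 44, 2015.

[6] T. Chen and C. E. Tsourakakis. AntiBenford subgraphs: Unsupervised anomaly detection in financial networks. arXiv:2205.13426, 2022.

[7] L. A. Goddyn. Some open problems I like. Online problem list, 2004.

[8] N. J. A. Harvey and N. Olver. Pipage rounding, pessimistic estimators and matrix concentration. SODA, 2014.

[9] F. Jaeger, N. Linial, C. Payan, and M. Tarsi. Group connectivity of graphs: a nonhomogeneous analogue of nowhere-zero flow properties. *J. Combin. Theory Ser. B* 56, 1992.

[10] D. R. Karger and C. Stein. A new approach to the minimum cut problem. *J. ACM* 43, 1996.

[11] J. Kazemitabar. Double-crossing Benford's law. arXiv:2105.09812, 2021.

[12] S. G. Kolliopoulos and C. Stein. Approximation algorithms for single-source unsplittable flow. *SIAM J. Comput.* 31, 2002.

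[13] R. Kyng, K. Luh, and Z. Song. Four deviations suffice for rank 1 matrices. *Adv. Math.* 375, 2020. arXiv:1901.06731.

[14] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182, 2015.

[15] OpenAI. The strong thin tree conjecture. Preprint, September 23, 2026. github.com/openai/math.

[16] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003.

[17] C. Thomassen. The weak 3-flow conjecture and the weak circular flow conjecture. *J. Combin. Theory Ser. B* 102, 2012.
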